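# The Price of Non-Local Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-local reward scores a whole trajectory and is not a sum of per-step terms. We study the cost of planning in a known finite Markov decision process (MDP) when such a reward, defined on a scalar signal, is added to arbitrary local rewards. The cost is governed by one integer, the *memory dimension* $k$, which is a rank of the mixed derivatives between past and future. For each fixed polynomial reward with rational coefficients, we plan to accuracy $\epsilon$ in time $\tilde O(\epsilon^{-k/2})$ times a fixed polynomial in the size of the MDP. Under the Strong Exponential Time Hypothesis, no efficiently computable smooth reward allows an exponent below $(1/2-o(1))k$ as $k\to\infty$. Under the Exponential Time Hypothesis we obtain three further results. A class of explicitly listed polynomial rewards can be optimized in polynomial time if and only if its memory dimension is bounded. Signal power with an efficiently computable frequency weighting is tractable if and only if the weighting is rational, even for deterministic dynamics. For power in an ideal band with rational edges, the complexity over stochastic MDPs is $N^{\Theta(\log^2N)}$, where $N$ bounds the model size, the horizon, and $1/\epsilon$.

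---

Dynamic programming rests on the payoff being a sum of local terms. Many control specifications have a different form, including oscillation frequencies and spectral shapes. Saleh, Ghaffari, Bretl, and West [1] single out these *non-local rewards* as a major challenge, and show experimentally that deterministic policy search can optimize a reward built from the power spectrum of a pendulum. They observe that MDP theory does not cover such rewards and that local substitutes are costly to engineer. This leaves a basic question: which non-local rewards can be optimized efficiently, and at what cost?

The standard remedy is to add a summary of the past to the state. This idea underlies non-Markovian reward processes [2, 3] and frequency-shaped control [4]. For a Lipschitz utility of a $d$-dimensional return, gridding the summary gives a running time proportional to $\epsilon^{-d}$ [5]. Approximation schemes are also known for other special objectives [6] and for low-rank functions on polytopes [7]. On the negative side, single-trial convex and submodular objectives are intractable in general [8, 9], and De Santi, Prajapat, and Krause [10] ask when trajectory-level rewards can be optimized efficiently.

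These hardness proofs choose the reward to suit the reduction, so they say little about a reward that a designer has already chosen. We fix an arbitrary smooth reward and show that its own dependence on the past makes planning hard. Our classification has the form of the treewidth theorems for constraint satisfaction [11, 12]. The invariant comes from nonlinear realization theory [13, 14]. To our knowledge, it had not been shown to determine the complexity of planning.

The proofs borrow several ideas. Planning over a net of histories is familiar from partially observed MDPs [15]. The exponent $k/2$ occurs in the approximation of convex functions [16] and in max-plus control [17]. Our reduction uses proper scoring rules [18], and our algorithm for bands uses the multipole expansion [19].

Our contributions are: (1) an algorithm for polynomial rewards that is polynomial in the horizon when $k$ is bounded; (2) an algorithm with accuracy exponent $k/2$, half that of a grid, for each fixed $C^2$ semialgebraic reward; (3) an asymptotically matching conditional lower bound for every efficiently computable smooth reward, and an unconditional bound on policy memory; (4) a conditional classification of frequency weightings, with tight bounds for an ideal band.

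## 1 Background

**MDP preliminaries.** Let $I=[-1,1]$. An MDP $M$ has finitely many states and actions, an initial state $s_0$, transition probabilities $P$, a local reward $r(s,a)$, and a signal $o(s)\in I$. The available actions may depend on the state. All data are rational, and $|M|$ is the bit length of the tables. At step $t$ the agent picks $a_t$, moves to $s_t\sim P(s_{t-1},a_t)$, and emits $y_t=o(s_t)$. Given a non-local reward $R:I^H\to\mathbb R$, the payoff is
$$\eta=\mathbb E\Big[\sum_{t=1}^H r(s_{t-1},a_t)+R(y_1,\dots,y_H)\Big].$$
Its maximum over history-dependent policies is $\eta^*$. The problem $\mathrm{Plan}(R)$ is to compute $\eta^*$ within $\epsilon$, given $M$ and $\epsilon\le 1/2$. Our algorithms also produce a deterministic history-dependent policy with payoff at least $\eta^*-\epsilon$.

**Computational and mathematical notations.** A number or function is *efficiently computable* if $b$ bits of it can be found in time polynomial in $b$ and the length of its rational argument. *Smooth* means $C^\infty$ near the cube. *Semialgebraic* means definable by polynomial inequalities with rational coefficients. Vector norms are Euclidean.

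Let $e_q$ be the infimum of the $e$ such that $q$-SAT on $\nu$ variables can be solved in time $O(2^{e\nu})$. The Exponential Time Hypothesis (ETH) states that $e_3>0$. Its strong form (SETH) states that $e_q\to1$ [20].

**Non-local reward preliminaries.** Cut a trajectory into a past $x\in I^t$ and a future $z\in I^{H-t}$. The part of the reward that is still undecided is
$$D(x,z):=R(x,z)-R(x,0).$$
The *memory dimension* of $R$ is
$$k(R):=\max_{t,\,x}\ \dim\operatorname{span}\{\nabla_xD(x,z):z\in I^{H-t}\}.$$

The optimal values satisfy $V_H(s,x)=R(x)$, $V_0(s_0,\emptyset)=\eta^*$, and
$$V_t(s,x)=\max_a\Big[r(s,a)+\sum_{s'}P(s'|s,a)\,V_{t+1}\big(s',(x,o(s'))\big)\Big].\tag{1}$$
Thus $V_t(s,\cdot)$ is a finite maximum of functions $\text{const}+\mathbb E\,R(\cdot,Z)$, one for each continuation plan. Call two pasts *equivalent* if $D(x,\cdot)=D(x',\cdot)$. For equivalent pasts,
$$V_t(s,x)-R(x,0)=V_t(s,x')-R(x',0).\tag{2}$$

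## 2 Planning Guarantees

Our first guarantee is uniform in the reward and the horizon. A polynomial reward is given as a list of monomials with rational coefficients. Let $N$ be the largest of $|M|$, $H$, $1/\epsilon$, the bit length of the list, the degree, and the sum of the absolute values of the coefficients.

**Theorem 2.1.** *A single algorithm solves $\mathrm{Plan}(R)$ for all polynomial rewards in time $N^{O(k(R)+1)}$.*

This algorithm merges pasts with nearly the same undecided reward and then runs ordinary dynamic programming. It needs neither $k(R)$ nor a low-dimensional representation of $R$.

Gridding a $k$-dimensional memory takes $\epsilon^{-k}$ points. The value function has kinks, so ordinary interpolation on a coarser grid is too inaccurate. We instead add a quadratic and store the Legendre transform, which has a Lipschitz gradient. A mesh of about $\sqrt\epsilon$ then suffices.

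> **Algorithm 1: Legendre Value Iteration**
>
> **Require:** $M$, a tolerance $\beta$, and the charts $\psi:[0,1]^k\to I^t$ and constants $\lambda,L$ of Section A.2.
>
> For $t=H-1,\dots,0$, each state $s$, and each chart $\psi$ at time $t$:
> 1. Define $f(\xi)=V_t(s,\psi(\xi))+\lambda|\xi|^2$. Evaluate it by (1), using the tables of stage $t+1$.
> 2. Store $f^*(p)=\max_\xi[p\cdot\xi-f(\xi)]$ on a grid of mesh about $\sqrt\beta$ in $[-L,L]^k$.
>
> To look up $V_t(s,x)$, find a chart point $\psi(\xi)$ equivalent to $x$. Recover $f(\xi)=\max_p[p\cdot\xi-f^*(p)]$ from the interpolated table, and apply (2).

**Theorem 2.2.** *Fix a semialgebraic reward $R$ that is $C^2$ near $I^H$, and let $k=k(R)$. Algorithm 1 solves $\mathrm{Plan}(R)$ in time*
$$O\big(|M|^{C_0}\,\epsilon^{-k/2}\log^{C}(1/\epsilon)\big).$$
*Here $C_0$ is absolute. The exponent $C$ and the implied constant depend on $R$, and hence on $H$.*

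The proofs of all theorems are in Appendix A.

### 2.1 On the Interpretation of the Memory Dimension

Suppose $R$ becomes a sum of smooth local terms once a smooth filter with $j$ internal variables is attached to the signal. Then $D(x,\cdot)$ depends on $x$ only through the filter state, so $k(R)\le j$. The definition of $k(R)$ needs no such representation.

| Reward | Memory dimension |
|---|---|
| $\sum_t f_t(y_t)$ | $0$ |
| A nonlinear smooth function of $\sum_t y_t$, with $H\ge2$ | $1$ |
| $\sum_t y_ty_{t-j}$, with $H\ge2j$ | $j$ |
| Total power at $j$ distinct frequencies in $(0,\pi)$, with $H\ge4j$ | $2j$ |

## 3 Hardness for Every Smooth Reward

One might hope that concavity, symmetry, or some other structure would make a reward easier than its memory dimension suggests. The next theorem rules this out in the worst case over MDPs.

**Theorem 3.1.** *Let $R$ be smooth and let $k=k(R)$. In (a) and (b), assume also that $R$ is efficiently computable.*

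*(a) Assume SETH. For all $\alpha\in(0,1/2)$ and $C\ge1$ there is $k_0(\alpha,C)$ such that, if $k\ge k_0$, no algorithm solves $\mathrm{Plan}(R)$ in time $O(|M|^C\epsilon^{-(1/2-\alpha)k})$.*

*(b) Assume ETH. If $k\ge7/e_3$, no algorithm solves $\mathrm{Plan}(R)$ in time $O((|M|/\epsilon)^{e_3k/10})$.*

*(c) If $k\ge1$, then for all small $\epsilon$ there is an MDP with $O(\epsilon^{-1/2})$ states in which every $\epsilon$-optimal finite-memory controller has $\Omega(\epsilon^{-(k-1)/2})$ memory states. The constants depend on $R$.*

In (c), the controller chooses its action and its next memory state from its current memory state, the MDP state, and the time. It may randomize.

Part (a) and Theorem 2.2 identify the exponent, to leading order in $k$, for every polynomial reward. Part (b) gives the classification.

**Corollary 3.2.** *Assume ETH. A class of polynomial rewards, with arbitrary horizons, admits planning in time $N^{O(1)}$ if and only if its memory dimension is bounded.*

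*Proof.* Sufficiency is Theorem 2.1. For a fixed member of the class, $N=O(|M|/\epsilon)$. If $k$ is unbounded, an $N^C$ algorithm therefore contradicts Theorem 3.1(b) on a member with large enough $k$. ∎

## 4 Frequency-Domain Rewards

Let $w$ be a real, even, bounded measurable weighting on $[-\pi,\pi]$, with Fourier coefficients $c_j=\frac1{2\pi}\int w(\omega)\cos(j\omega)\,d\omega$. We assume that $b$ bits of $c_j$ can be computed in time polynomial in $j$ and $b$. The weighted power of the signal is
$$R_{w,H}(y)=\frac1{2\pi H}\int_{-\pi}^{\pi}w(\omega)\Big|\sum_{t=1}^Hy_te^{\mathrm i\omega t}\Big|^2d\omega=\frac1H\sum_{i,j}c_{i-j}\,y_iy_j.$$
In this section $w$ is fixed, $H$ is part of the input, and $N=|M|+H+1/\epsilon$.

### 4.1 General Frequency Weightings

Call $w$ *rational* if it agrees almost everywhere with a rational function of $e^{\mathrm i\omega}$. These are the weightings that finite-dimensional linear filters can implement.

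**Theorem 4.1.** *If $w$ is rational, planning takes time $N^{O(1)}$. If $w$ is not rational and ETH holds, there is no $N^{O(1)}$ algorithm, even for MDPs with deterministic transitions.*

### 4.2 An Ideal Frequency Band

The frequency term of the pendulum reward in [1] is a normalized sum of power over a target band. We consider its unnormalized, continuous-frequency version.

**Theorem 4.2.** *Let $w$ be the indicator of $\omega_1\le|\omega|\le\omega_2$, where $0\le\omega_1<\omega_2\le\pi$ are rational multiples of $\pi$ and $(\omega_1,\omega_2)\ne(0,\pi)$. Planning takes time $N^{O(\log^2N)}$. Under ETH, there is $c>0$ such that no algorithm for general MDPs runs in time $O(N^{c\log^2N})$.*

## 5 Discussion

Under ETH, a class of polynomial rewards is tractable only when its dependence on the past has bounded dimension. State augmentation is then optimal up to a constant factor in the exponent. For a fixed reward, convexity halves the exponent of a grid, and SETH rules out any further improvement to leading order. In the frequency domain, the rational weightings of classical control design are exactly the tractable ones. These are worst-case statements about known finite models, so they are compatible with the success of policy search on particular systems [1]. Classifying general non-local rewards under deterministic dynamics remains open.

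## A Theoretical Proofs and Derivations

Sections A.1 and A.2 prove the planning guarantees. Section A.3 builds the tools for the lower bounds, and Section A.4 proves Theorem 3.1. Sections A.5 and A.6 treat frequency-domain rewards, and Section A.7 discusses the assumptions.

### A.1 Bounding the Number of Distinguishable Pasts

Let $R$ be a polynomial with $m$ monomials and degree at most $d$, where $d\ge1$. Let $L$ be the sum of the absolute values of its coefficients. For later use we allow real coefficients, provided they can be approximated in polynomial time.

Let $\Phi_t(x)$ be $m$ times the coefficient vector of $z\mapsto D(x,z)$. Then $|\Phi_t|\le mL$ on $I^t$, and
$$\sup_z|D(x,z)-D(x',z)|\le|\Phi_t(x)-\Phi_t(x')|.\tag{3}$$

**Lemma A.1.** *Suppose that, for each $t$, every $\epsilon/(8H)$-separated subset of $\Phi_t(I^t)$ has at most $K$ points. Then planning takes time polynomial in $N$ and $K$.*

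*Proof.* Let $\beta=\epsilon/(4H)$. Round the coefficients so that $R$ changes by at most $\epsilon/4$ and $\Phi_t$ by at most $\beta/4$. We work with the rounded reward, for which $\beta$-separated sets have at most $K$ points.

Set $X_0=\{\emptyset\}$. Among the candidates $(x,o(s))$, with $x\in X_t$ and $s$ a state, choose a maximal set $X_{t+1}$ whose images under $\Phi_{t+1}$ are $\beta$-separated. Assign to each candidate a representative in $X_{t+1}$ whose image is within $\beta$ of its own.

Along a trajectory $y$, let $x_{t+1}$ be the representative of $(x_t,y_{t+1})$. By the definition of $D$,
$$D(x_t,y_{>t})=D\big(x_t,(y_{t+1},0)\big)+D\big((x_t,y_{t+1}),y_{>t+1}\big).$$
By (3), the last term is within $\beta$ of $D(x_{t+1},y_{>t+1})$. Summing gives
$$\Big|R(y)-R(0)-\sum_{t=0}^{H-1}D\big(x_t,(y_{t+1},0)\big)\Big|\le H\beta.$$
The original reward is therefore uniformly within $\epsilon/2$ of a local reward on the augmented state $(s_t,x_t)$. Dynamic programming gives the value and an $\epsilon$-optimal policy. ∎

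**Lemma A.2.** *With $k=k(R)$, a $\beta$-separated subset of $\Phi_t(I^t)$ has at most $d^k(1+4mL/\beta)^{2k}$ points.*

*Proof.* Distinct monomials in $z$ are linearly independent, so the Jacobian of $\Phi_t$ has rank at most $k$ on $I^t$. Its minors of order $k+1$ therefore vanish on $\mathbb C^t$. The Zariski closure $Z$ of $\Phi_t(\mathbb C^t)$ is thus an irreducible variety of dimension $j\le k$. If $j=0$, it is a point. Assume $j\ge1$.

A generic affine subspace of codimension $j$ meets $Z$ in $\deg Z$ points, all in $\Phi_t(\mathbb C^t)$. Its preimage has at least $\deg Z$ components and is defined by $j$ equations of degree at most $d$. Bézout's inequality gives $\deg Z\le d^j$.

We use the classical volume bounds for complex varieties [21]: for all $a\in Z$ and $\rho>0$,
$$\frac{\pi^j}{j!}\rho^{2j}\le\operatorname{vol}_{2j}\{v\in Z:|v-a|<\rho\}\le(\deg Z)\frac{\pi^j}{j!}\rho^{2j}.$$
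The balls of radius $\beta/2$ about the separated points are disjoint. They all lie in a ball of radius $2mL+\beta/2$ about one of those points. Comparing volumes proves the lemma. ∎

Together, Lemmas A.1 and A.2 prove Theorem 2.1.

### A.2 Steps to Halve the Exponent

Fix $R$ as in Theorem 2.2. Constants here may depend on $R$, but not on $M$ or $\epsilon$. If $k=0$, all mixed second derivatives vanish and the reward is local. Assume $k\ge1$.

We use two standard groups of facts. Applying them over the real algebraic numbers keeps every object definable with rational coefficients.

- A semialgebraic equivalence relation has a semialgebraic set of representatives. A semialgebraic family of nonempty sets has a semialgebraic choice function. A semialgebraic set of dimension $j$ contains a $C^1$ manifold of dimension $j$ [22].
- By the Yomdin–Gromov theorem [23, Theorem 2.3], a bounded semialgebraic set of dimension at most $k$ is a finite union of images of $(0,1)^k$ under semialgebraic $C^2$ maps with bounded first and second derivatives. These maps extend continuously to $[0,1]^k$. We call the extensions *charts*.

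**Lemma A.3.** *For each $t$ there are finitely many charts $\psi_i:[0,1]^k\to I^t$ and a semialgebraic map $x\mapsto(i(x),\xi(x))$ such that $\psi_{i(x)}(\xi(x))$ is equivalent to $x$.*

*Proof.* Equivalence of pasts is semialgebraic, so it has a semialgebraic set of representatives. Suppose this set contains a manifold $Y$ of dimension greater than $k$.

Choose a point where the span of the differentials of the functions $D(\cdot,z)|_Y$ has maximal dimension $j\le k$. Choose $j$ of these functions with independent differentials there. By maximality, their differentials span all the others in a neighborhood. Their common level set is locally a connected manifold of positive dimension on which every $D(\cdot,z)$ is constant. This gives distinct equivalent representatives, a contradiction.

The set of representatives therefore has dimension at most $k$. Cover it by charts and take a choice function. ∎

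For each chart, the gradient and Hessian of $\xi\mapsto R(\psi(\xi),z)$ are bounded uniformly in $z$. Averages and maxima preserve convexity and Lipschitz bounds. Hence there are integers $\lambda,L$, independent of $M$, such that
$$f(\xi)=V_t(s,\psi(\xi))+\lambda|\xi|^2$$
is $L$-Lipschitz and $f-|\xi|^2/2$ is convex.

Strong convexity implies that $f^*(p)=\max_{\xi\in[0,1]^k}[p\cdot\xi-f(\xi)]$ has a $1$-Lipschitz gradient. Subgradients of $f$ at interior points have norm at most $L$. By continuity, on the whole cube,
$$f(\xi)=\max_{p\in[-L,L]^k}[p\cdot\xi-f^*(p)].\tag{4}$$

The multilinear interpolant of $f^*$ at $p$ is the expectation of $f^*$ at a random cell corner with mean $p$. The linear Taylor term cancels, so a mesh of order $\sqrt\beta$ gives interpolation error $O(\beta)$.

**Lemma A.4.** *Suppose a concave $O(1)$-Lipschitz function on a fixed $k$-cube can be evaluated with error at most $\zeta$, where $\zeta\ge\beta$. Its maximum can be found with error $O(\zeta\log^k(1/\beta))$ using $O(\log^k(1/\beta))$ evaluations.*

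*Proof.* In one dimension, evaluate at the two trisection points. Discard the outer third next to the point with the smaller observed value. By concavity, the function on the discarded third exceeds its value at that point by at most $2\zeta$. Each step thus lowers the maximum by at most $2\zeta$, and $O(\log(1/\beta))$ steps leave an interval of length at most $\beta$.

Partial maximization preserves concavity and Lipschitz bounds, so this search can be nested $k$ times. ∎

*Proof of Theorem 2.2.* Suppose $V_{t+1}$ can be looked up with error $\zeta\ge\beta$. For $t+1=H$, we do this by evaluating $R$.

To evaluate $f(\xi)$, round $\psi(\xi)$ to a rational point of $I^t$ within $\beta$ and apply (1). Since $V_t$ is uniformly Lipschitz in $x$, the error is $O(\zeta)$. Lemma A.4 then fills each of the $O(\beta^{-k/2})$ table entries with error $O(\zeta\log^k(1/\beta))$.

To look up $V_t(s,x)$ at a rational $x$, compute $i(x)$ exactly and $\xi(x)$ within $\beta$. Apply Lemma A.4 to (4), and then use (2). The error is $O(\zeta\log^{2k}(1/\beta))$. A lookup reads only the tables of its own stage.

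After $H$ stages the error is $O(\beta\log^{2kH}(1/\beta))$. Taking $\beta=\epsilon/\mathrm{polylog}(1/\epsilon)$ makes every error at most $\epsilon/(2H)$. The policy that is greedy in (1) is then $\epsilon$-optimal.

A fixed semialgebraic map can be evaluated to $b$ bits at an $\ell$-bit rational point in time $O(b(\ell+b)^2)$, by bisection on a fixed quantifier-free formula. All remaining work is rational arithmetic and summation over the tables of $M$. The exponent of $|M|$ is therefore absolute. ∎

### A.3 Building Convex Payoffs from a Non-Local Reward

Fix a cut $t$, a rational interior past $x^0$, distinct times $i_1,\dots,i_k\le t$, and rational futures $z_1,\dots,z_k$. Put $z_0=0$ and define
$$x(u)=x^0+\sum_ju_j\mathbf e_{i_j},\qquad G(u)=\big(D(x(u),z_l)\big)_{l=1}^k.$$
Assume that the Jacobian $J$ of $G$ at $0$ is invertible. When $k=k(R)\ge1$, such data exist by the definition of $k(R)$ and continuity. Set
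$$g(u)=J^{-1}(G(u)-G(0)),\qquad B(u)=\frac1{k+1}\sum_{l=0}^kR(x(u),z_l),\qquad\kappa=\frac1{(k+1)^2\|J^{-1}\|}.$$

The next lemma gives a small MDP whose payoff depends on all of $g(u)$, although its state never stores $u$.

**Lemma A.5.** *Let $U$ be a finite set of rationals with $x(U^k)\subset I^t$, and let $f_1,\dots,f_k:U\to\mathbb R$. Let each of $h_1,\dots,h_m$ be a maximum of at most $n'$ affine functions on $\mathbb R^k$, with slopes of norm at most $\kappa/m$. There is an MDP with real data, $O(H(m|U|+k))$ states, and at most $\max(|U|,n')$ actions per state, such that*
$$\eta^*=\max_{u\in U^k}\Big[B(u)+\sum_jf_j(u_j)+\sum_ih_i(g(u))\Big].$$

*Proof.* During the first $t$ steps, the state records the time and the current signal. At step $i_j$ the agent picks $u_j\in U$, emits $x^0_{i_j}+u_j$, and receives $f_j(u_j)$. The other steps emit the corresponding coordinates of $x^0$. The transition into $s_t$ also draws a uniform index $i\le m$ and records it.

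The actions at $s_t$ are the affine pieces $v\cdot g+b$ of $h_i$. Such an action earns the local reward $m(b-v\cdot J^{-1}G(0))$. It moves to a chain of states that emits $z_l$, with probability
$$p_l=\frac1{k+1}+m(J^{-\top}v)_l\quad(l\ge1),\qquad p_0=1-\sum_{l\ge1}p_l.$$
These are probabilities, because $m\|J^{-\top}v\|_1\le1/(k+1)$.

The expected non-local reward is $B(u)+m\,v\cdot J^{-1}G(u)$. Adding the local reward gives $B(u)+m(v\cdot g(u)+b)$. Now maximize over the piece, average over $i$, and maximize over $u$. ∎

Rounding these probabilities and rewards to precision $\zeta$ changes every payoff by $O((H+k\sup|R|)\zeta)$. In the reductions below, $O(\log n)$ bits make this negligible.

We have no control over $B$. The next lemma cancels it to any order, using only terms that Lemma A.5 can implement.

**Lemma A.6.** *Let $R$ be smooth and let $d\ge3$. There are a number $\lambda$, finitely many rational vectors $\theta_i$, and univariate polynomials $\varphi_i(\tau)=O(\tau^2)$ that are convex near $0$, such that, with $g=g(u)$,*
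$$B(u)-B(0)-\nabla B(0)\cdot u-\lambda|u|^2+|g|^2+\sum_i\varphi_i(\theta_i\cdot g)=O(|u|^{d+1}).$$
*If $R$ is efficiently computable, so are all the coefficients.*

*Proof.* Near $0$, the map $g$ has a smooth inverse $u(g)=g+O(|g|^2)$. Regard $\lambda|u|^2-B(u)+B(0)+\nabla B(0)\cdot u$ as a function of $g$. Powers of rational linear forms span the homogeneous polynomials of each degree. Its Taylor polynomial of degree $d$ can therefore be written as
$$\lambda|g|^2+\sum_ia_i(\theta_i\cdot g)^{d_i},\qquad2\le d_i\le d,\quad\theta_i\neq0.$$
We allow zero coefficients, so that every degree occurs. The terms with $d_i=2$ do not depend on $\lambda$.

For those terms put $\mu_i=|a_i|+1$, and set $\lambda=2+\sum_{d_i=2}\mu_i|\theta_i|^2$. For the other terms choose rational $\mu_i>0$ with $\sum_{d_i\ge3}\mu_i|\theta_i|^2=1$. The Taylor polynomial becomes
$$|g|^2+\sum_i\big[a_i(\theta_i\cdot g)^{d_i}+\mu_i|\theta_i|^2|g|^2\big].$$
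By Lagrange's identity, the $i$-th bracket equals
$$\big[a_i(\theta_i\cdot g)^{d_i}+\mu_i(\theta_i\cdot g)^2\big]+\mu_i\sum_{j<l}(\theta_{ij}g_l-\theta_{il}g_j)^2.$$
Each summand is a polynomial in one rational linear form, vanishes to second order, and is convex near $0$.

The coefficients come from finitely many derivatives of $R$ at rational points. Finite differences compute those derivatives efficiently. ∎

Finally, we encode satisfiability. Take a $q$-CNF formula on $\nu$ variables, with $q\le k$. Split the variables into $k$ groups, padded so that each has $n=2^{\lceil\nu/k\rceil}$ assignments. Given $\delta>0$, put $\Delta=\delta/n$ and identify the assignments of a group with $\Gamma=\{\Delta,2\Delta,\dots,\delta\}$.

For each set $T$ of $q$ groups, let $\Gamma_T\subset\Gamma^T$ consist of the assignments that satisfy every clause contained in those groups. If some $\Gamma_T$ is empty, the formula is unsatisfiable and we stop. Otherwise define
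$$E(g)=\binom{k-1}{q-1}^{-1}\sum_T\operatorname{dist}(g_T,\Gamma_T)^2.$$
Expanding the squares gives
$$|g|^2-E(g)=\binom{k-1}{q-1}^{-1}\sum_T\max_{\gamma\in\Gamma_T}\big(2\gamma\cdot g_T-|\gamma|^2\big).\tag{5}$$
Each summand has at most $n^q$ affine pieces, with slopes of norm at most $2\sqrt q\,\delta$.

**Lemma A.7.** *If the formula is satisfiable, $E$ vanishes at a point of $\Gamma^k$. Otherwise $E\ge\Delta^2/(4k^{q-1})$ everywhere.*

*Proof.* The first claim is immediate. For the second, round each coordinate of $g$ to a nearest point of $\Gamma$. The resulting assignment violates a clause contained in some $T$. Every $\gamma\in\Gamma_T$ differs from that assignment in some coordinate $j$, and there $|\gamma_j-g_j|\ge\Delta/2$. ∎

### A.4 Proof of Theorem 3.1

**The reduction.** Fix $R$, $q\le k$, and $\alpha\in(0,1/2)$. We may take $\alpha$ rational. Constants may depend on these, and $n$ is large.

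Let $\delta$ be a power of two with $\delta=\Theta(n^{-\alpha})$. Choose $d$ with $\alpha(d-1)>2$, so that $\delta^{d+1}=o(\Delta^2)$. Let $\rho$ be a small constant rational multiple of $\Delta$, and let $U=\rho\mathbb Z\cap[-2\delta,2\delta]$.

Apply Lemma A.6. For $u\in U^k$, each $\theta_i\cdot g(u)$ lies in an interval of length $O(\delta)$ about $0$, on which $\varphi_i$ is convex. Replace $\varphi_i$ by the maximum of its tangent lines at a $\rho$-grid of that interval. This uses $O(n)$ pieces with slopes $O(\delta)$ and has error $O(\rho^2)$.

Use these functions and the summands of (5) as the $h_i$ in Lemma A.5. Their number is constant, so the slope condition holds for large $n$. Take
$$f_j(u_j)=-B(0)/k-\partial_jB(0)\,u_j-\lambda u_j^2.$$
The resulting MDP satisfies
$$\eta^*=-\min_{u\in U^k}E(g(u))+O(\rho^2+\delta^{d+1}),$$
where the implied constant does not depend on $\rho/\Delta$.

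If $\gamma\in\Gamma^k$ is satisfying, then $u(\gamma)=\gamma+O(\delta^2)$ is within $O(\rho)$ of $U^k$, and the minimum is $O(\rho^2)$. If the formula is unsatisfiable, the minimum is at least $\Delta^2/(4k^{q-1})$. For small enough $\rho/\Delta$, the two cases are distinguished at an accuracy
$$\epsilon=\Theta(\Delta^2)=\Theta(n^{-2-2\alpha}).$$
The MDP has $O(n)$ states and $O(n^q)$ actions per state. Its bit length and construction time are $O(n^{q+3})$.

**Part (a).** By SETH, choose $q$ with $e_q>1-\alpha/2$. Let $k\ge k_0:=2C(q+3)/\alpha$. The assumed algorithm would solve $q$-SAT in time
$$O\big(n^{C(q+3)+(1+\alpha)(1-2\alpha)k}\big)\le O\big(n^{(1-\alpha/2)k}\big)=O\big(2^{(1-\alpha/2)\nu}\big),$$
a contradiction.

**Part (b).** Take $q=3$ and $\alpha=1/4$, so that $|M|/\epsilon=O(n^9)$. We would solve 3-SAT in time $O(n^6+n^{0.9e_3k})=O(2^{0.9e_3\nu})$, a contradiction.

**Part (c).** Fix $\delta$ so small that $4\delta\le\kappa/k$ and that $g$ is bi-Lipschitz on $[-\delta,\delta]^k$, with $|g_j|\le3\delta/2$ there. Choose a rational $\rho\in[\sqrt\epsilon,2\sqrt\epsilon]$.

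Modify the MDP of Lemma A.5 so that the environment draws the $u_j$ independently and uniformly from $U=\rho\mathbb Z\cap[-\delta,\delta]$. Take $f_j=0$ and
$$h_j(g)=\max_{\gamma\in\rho\mathbb Z\cap[-2\delta,2\delta]}(2\gamma g_j-\gamma^2),\qquad j=1,\dots,k.$$
Let $\gamma_j$ be the controller's choice when index $j$ is drawn. Its payoff is a constant minus the loss $\sum_j\mathbb E(\gamma_j-g_j(u))^2$. With full memory, the loss can be made at most $k\rho^2$.

With $K$ memory states, the memory and the current signal take at most $K|U|$ joint values at time $t$. Given that value, the choices are independent of $u$. By Jensen's inequality, the loss is at least the mean squared distance from $g(u)$ to a set of $K|U|$ points.

Fix $A$ with $A^2>2(k+2)$. A ball of radius $A\rho$ contains $O(1)$ of the points $g(u)$. If $K$ is at most a small constant times $|U|^{k-1}$, then at least half of these points are farther than $A\rho$ from the set. The loss then exceeds $(k+2)\rho^2$. The controller is more than $2\epsilon$ from optimal, and it remains more than $\epsilon$ from optimal after the data are rounded finely. Since $|U|=\Theta(\epsilon^{-1/2})$, the claim follows. ∎

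### A.5 Proof of Theorem 4.1

The weighting $w$ is rational exactly when $F(\zeta)=\sum_{j\ge1}c_j\zeta^j$ is rational. One direction follows from partial fractions, and the other from $w=c_0+F(e^{\mathrm i\omega})+F(e^{-\mathrm i\omega})$. By Kronecker's theorem, $F$ is rational exactly when $(c_j)$ eventually satisfies a linear recurrence. This is equivalent to the Hankel matrix $(c_{i+j-1})_{i,j\ge1}$ having finite rank.

**Rational weightings.** At each cut, the mixed Hessian of $R_{w,H}$ is $2/H$ times a block of this Hankel matrix. So $k(R_{w,H})$ is bounded in $H$, and Lemmas A.1 and A.2 apply.

**Other weightings.** For finitely supported signals, write $\langle x,x'\rangle=\sum_{i,j}c_{i-j}x(i)x'(j)$.

**Lemma A.8.** *Suppose $w$ is not rational. For every graph on $\{1,\dots,m\}$ there are nonzero, efficiently computable signals $x_1,\dots,x_m$, supported on consecutive time blocks, with the following property. For $a\ne b$, $\langle x_a,x_b\rangle$ equals $1$ if $ab$ is an edge and $0$ otherwise.*

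*Proof.* Start with a unit impulse. Suppose $x_1,\dots,x_{b-1}$ have been chosen in $[1,t]$. The sequences $\tau\mapsto\sum_ic_{\tau-i}x_a(i)$, for $\tau>t$, are linearly independent. Otherwise a nontrivial combination of the $x_a$, which is nonzero because their supports are disjoint, would give a recurrence for $(c_j)$.

These sequences are therefore independent on some block $(t,t']$ of length at least $b$. The $b-1$ linear equations for $x_b$ on that block have full row rank. Choose an invertible minor, set one remaining coordinate to $1$ and the others to $0$, and solve. ∎

Fix any integer $k\ge3$. Encode a 3-CNF formula by the sets $\Gamma_T$ of Section A.3. Create a vertex $(T,j)$ for each triple $T$ and each group $j\in T$, listing the three vertices of a triple consecutively. Join two vertices when they have the same group. Apply Lemma A.8, and let $H$ be the end of the last block. Fix $\delta$ so small that every $\delta x_a$ takes values in $I$.

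At the start of triple $T$, the agent selects an element of $\Gamma_T$. The state retains it for three blocks, and block $a=(T,j)$ emits $u_ax_a$, where $u_a$ is the selected value for group $j$. All transitions are deterministic. Each block also earns the local reward $-(\langle x_a,x_a\rangle+\deg a)\,u_a^2/H$. The payoff is
$$-\frac1H\sum_{\text{edges }ab}(u_a-u_b)^2.$$
Its maximum is $0$ if the formula is satisfiable, and at most $-\Delta^2/H$ otherwise.

Here $H$ and $\delta$ do not depend on $n$. After rounding the data to $O(\log n)$ bits, both $N$ and the construction time are $O(n^{10})$. An $N^C$ algorithm with $C\ge1$ would give $e_3\le10C/k$ for every $k$, contradicting ETH. ∎

### A.6 Proof of Theorem 4.2

For $j\ge1$ we have $c_j=\sigma(j)/j$, where $\sigma(j)=(\sin j\omega_2-\sin j\omega_1)/\pi$.

**Upper bound.** The only coefficients of $D(x,\cdot)$ that depend on $x$ are
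$$\frac2H\sum_{i=1}^t\frac{\sigma(i+j-1)}{i+j-1}\,x_{t+1-i},\qquad1\le j\le H-t.\tag{6}$$
Split the range of $i$ into dyadic blocks $[2^a,2^{a+1})$, with centers $b_a=3\cdot2^{a-1}$. Within a block, $|i-b_a|\le b_a/3$. A geometric series gives
$$\Big|\frac1{i+j-1}-\sum_{l<p}\frac{(b_a-i)^l}{(b_a+j-1)^{l+1}}\Big|\le3^{-p}.$$
As a function of $i$, $\sigma(i+j-1)$ is a combination, with bounded weights, of the four functions $\chi(i)=\cos(i\omega_1),\ \sin(i\omega_1),\ \cos(i\omega_2),\ \sin(i\omega_2)$.

Up to an error $O(3^{-p})$, each number in (6) is therefore a combination, with bounded weights, of the moments
$$\sum_{i\text{ in block }a}x_{t+1-i}\,(1-i/b_a)^l\,\chi(i).$$
There are $O(p\log N)$ moments, each at most $H$ in absolute value.

Take $p=O(\log N)$ and round the moments to precision $N^{-O(1)}$. This partitions $I^t$ into $N^{O(\log^2N)}$ cells whose images under $\Phi_t$ have diameter less than $\epsilon/(8H)$. Lemma A.1 gives the bound.

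**Lower bound.** The sequence $\sigma$ has an integer period $Q$. Since $w$ is not constant, $\sigma(b)\ne0$ for some $1\le b\le Q$.

Given an integer $p\ge2$, let $k=p^2$. Define
$$m_1=1,\qquad m_{l+1}=\lceil(1+1/p)(m_l+1)\rceil,\qquad a_l=m_l+b/(2Q).$$
Then $a_{l+1}/a_l\ge e^{1/(2p)}$ and $m_k=2^{O(p)}$.

In the setting of Section A.3, take $t=Qm_k+1$, $H=t+Qm_k+b$, $x^0=0$, and $i_j=t-Qm_j$. Let $z_l$ be the unit impulse at time $t+Qm_l+b$. The map $G$ is affine, so $g(u)=u$, and
$$J_{lj}=\frac{2\sigma(b)}{HQ}\cdot\frac1{a_l+a_j}.$$
By Cauchy's formula [24], the inverse of $\big(1/(a_l+a_j)\big)$ has entries
$$\frac{4a_la_j\beta_l\beta_j}{a_l+a_j},\qquad\beta_l=\prod_{i\ne l}\frac{a_l+a_i}{a_l-a_i}.$$
The geometric spacing of the $a_l$ gives
$$\log|\beta_l|\le2\sum_{i\ge1}\log\coth\frac{i}{4p}\le8p\int_0^\infty\log\coth\tau\,d\tau=O(p).$$
Thus $\kappa\ge2^{-O(p)}$, although $J$ has $p^2$ rows.

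Encode a 3-CNF formula on $p^3$ variables as in Section A.3, with $n=2^p$. The function $B(u)$ is an affine function plus $R_{w,H}(x(u),0)$. By Parseval's identity, the latter lies in $[0,k\delta^2]$ for $u\in\Gamma^k$.

Put $\lambda=20k^3n^2$ and $U=\Gamma$. Choose the $f_j$ to cancel the affine part of $B$ and to add $-\lambda|u|^2$. Let the $h_i$ be $\lambda$ times the summands of (5). The slope condition of Lemma A.5 holds for some power of two $\delta\ge2^{-O(p)}$, and we obtain
$$\eta^*=\max_{u\in\Gamma^k}\big[R_{w,H}(x(u),0)-\lambda E(u)\big].$$
By Lemma A.7, this is nonnegative if the formula is satisfiable, and at most $-4k\delta^2$ otherwise. Accuracy $\epsilon=\delta^2$ distinguishes the two cases.

Both $N$ and the construction time are $2^{O(p)}$. An $O(N^{c\log^2N})$ algorithm would thus decide the formula in time $2^{O(cp^3+p)}$. Any formula on $\nu$ variables can be padded to $p^3=(1+o(1))\nu$ variables, so this contradicts ETH for small $c$. ∎

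### A.7 The Discussion of Assumptions

**Local rewards.** The lower bounds allow the MDP to have its own local rewards, which the reductions use to cancel unwanted terms. They measure the cost of adding $R$ to an ordinary planning problem.

**Stochastic transitions.** Theorem 3.1 cannot hold as stated for deterministic MDPs. For even $H$, the reward $\sum_{t\le H/2}y_ty_{H+1-t}$ has memory dimension $H/2$. Under deterministic dynamics it is optimized in polynomial time, by dynamic programming on pairs of states from the middle of the trajectory outward. Theorem 4.1 shows that, under ETH, determinism does not enlarge the class of tractable frequency weightings.

**Dependence on the horizon.** The constants in Theorem 2.2 may grow rapidly with $H$. The bounds that are uniform in the horizon are Theorems 2.1, 4.1, and 4.2.

**Values and policies.** In each reduction from satisfiability, a deterministic policy generates at most $\mathrm{polylog}\,n$ trajectories, so its payoff can be computed by enumeration. The time lower bounds therefore also apply to finding and executing a deterministic $\epsilon$-optimal policy.
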